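# The Efficiency of Approximate Bayesian Computation via Kernel Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods of sufficient dimension reduction build summary statistics for approximate Bayesian computation (ABC) by comparing the raw data with $N$ simulated data sets. We determine how much Fisher information the limit law of such a summary can carry, when the summary is standardized and has fixed dimension. The data are $n$ i.i.d. real observations from a regular parametric model with all moments finite. We allow polynomial kernels and wide Gaussian kernels with arbitrary coefficients, and scale mixtures of Gaussian kernels with polynomially bounded coefficients. For each $k\ge2$, if $N=o(n^k)$, no such summary improves on the first $k$ sample moments. If $N\sim cn^k$ and these moments may also be used, exactly a fraction $\lambda/(1+\lambda)$ of the additional information in moment $k+1$ is attainable, where $\lambda$ is an explicit multiple of a mean squared cumulant. Hence no polynomial budget gives full efficiency unless the score is a polynomial. The bound passes to the noisy ABC posterior when the tolerance is a fixed fraction of the summary's standard deviation. For scalar summaries in log-concave models the tolerance may be polynomially small. Given a root-$n$ pilot estimate, least squares on $N'\gg N$ further simulations attains the bound.

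## 1. Introduction

This article has two aims. The first is to find the largest amount of information that kernel dimension reduction can extract from raw data with a given number of simulations. The second is to turn this into a limit on the accuracy of approximate Bayesian computation (ABC), and to give an algorithm that reaches the limit.

ABC replaces the data $X=(X_1,\ldots,X_n)$ by a summary $S(X)$, and retains simulated parameters whose summaries fall near the observed one. At best it samples the partial posterior $\pi(\theta\mid S)$. For a given asymptotically normal summary this object is well understood. Under regularity conditions its precision is the Godambe information of $S$ (Clarke and Ghosh, 1995; Frazier et al., 2018; Li and Fearnhead, 2018). The practical difficulty is to find a good $S$. Fearnhead and Prangle (2012) proposed to learn it by regressing $\theta$ on features of simulated data.

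Zhong and Ghosh (2016) observed that the requirement
$$\theta\perp\!\!\!\perp X\mid S(X)$$
is a problem of sufficient dimension reduction (SDR), and proposed to apply nonlinear SDR directly to the raw data. Given simulated data sets $Y_1,\ldots,Y_N\in\mathbb R^n$, the principal support vector machine (PSVM) of Li, Artemiou and Li (2011) returns a summary whose coordinates are
$$x\mapsto a_0+\sum_{j=1}^Na_j\,\kappa(x,Y_j).\tag{1.1}$$
Generalized sliced inverse regression (Lee, Li and Chiaromonte, 2013) and kernel ABC (Nakagome, Fukumizu and Mano, 2013) also return functions of this form when applied to raw data. On the evidence of one autoregressive experiment, Zhong and Ghosh suggested that their algorithm finds an efficient summary automatically. Guarantees of efficiency or approximate sufficiency now exist for certain neural summaries (Jiang, Wang and Yang, 2026; Li and Tang, 2026). They do not address (1.1).

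We answer the question for i.i.d. real data from a regular model with all moments finite, and for the kernels in Definition 1. Let $\mathcal I_k$ be the information in the first $k\ge2$ sample moments, and let the summary use these moments in addition to the kernel. For $N\le n^{k+1-\epsilon}$, the best information available in the limit from a standardized summary of fixed dimension is
$$\mathcal I_k+\frac{\lambda}{1+\lambda}\,(\mathcal I_{k+1}-\mathcal I_k),\qquad \lambda=\lim_{n\to\infty}\frac{\rho^2}{(k+1)!\,n^k}\sum_{j=1}^N\chi_j^2.\tag{1.2}$$
Here $\chi_j$ is the standardized cumulant of order $k+1$ of the law that generated $Y_j$, and $\rho$ is a constant of the true law. Thus each further moment multiplies the simulation cost by at least a factor of order $n$. The upper bound holds however the coefficients in the class are trained. In the gamma example of Zhong and Ghosh, at shape one, $o(n^{11})$ simulations cannot give 95% efficiency, although the model has a scalar sufficient statistic.

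The closest earlier results concern kernel methods in high dimension, beginning with El Karoui (2010). Ghorbani et al. (2021) and Mei, Misiakiewicz and Montanari (2022) showed that on the sphere or the cube, with $N$ between $n^k$ and $n^{k+1}$, kernel methods learn only polynomials of degree $k$. Xiao et al. (2022) found the learning curves of ridge regression at the transitions. For more general inputs, Donhauser, Wu and Yang (2021) proved a polynomial barrier for ridge regression without the sharp degree. Yan and Zhang (2023) related the moments detected by a kernel two-sample test to the growth of the sample size.

Our problem differs in two ways. First, the spherical answer is wrong here. The cumulants of the simulated data expose one polynomial of degree $k+1$, the sample moment, a full power of $n$ early. Second, ABC conditions on the summary, so it can exploit any nonlinear function of it. An $L^2$ approximation bound therefore does not suffice. We prove that the missing part of the score is asymptotically *independent* of every kernel summary.

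Section 2 gives the limit theory for kernel summaries and their partial posteriors, with two examples. Section 3 gives an algorithm that attains (1.2). Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2. Asymptotic Properties of Kernel Summaries

Let $X_1,\ldots,X_n$ be i.i.d. from a law $P_\theta$ on $\mathbb R$. The parameter set $\Theta\subset\mathbb R^p$ is compact, and the true value $\theta_0$ is an interior point.

**Assumption 1.** Every $P_\theta$ has infinite support. Its moments of all orders are finite and continuous in $\theta$. The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and Fisher information $\mathcal I$.

Write $P_{n,h}$ for the law of $X$ at $\theta_0+n^{-1/2}h$, and put $\Delta_n=n^{-1/2}\sum_i\dot\ell(X_i)$. The symbols $E$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_{n,0})$, with all simulations held fixed, unless stated otherwise.

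Let $\mu$ and $\sigma^2$ be the mean and variance of $P_{\theta_0}$, and let $z_i=(X_i-\mu)/\sigma$. Let $e_0,e_1,\ldots$ be the orthonormal polynomials of $P_{\theta_0}$, with positive leading coefficients. Define
$$W_r=n^{-1/2}\sum_ie_r(X_i),\qquad b_r=E\{\dot\ell(X_1)e_r(X_1)\},\qquad \mathcal I_k=\sum_{r=1}^kb_rb_r^T.$$
Fix $k\ge2$ and put $K=k+1$. The vector $W=(W_1,\ldots,W_k)$ is an invertible affine function of the sample moments $m_1,\ldots,m_k$, and $\mathcal I_k$ is their Godambe information.

The *reference table* consists of independent data sets $Y_j\sim P_{\theta_j}^n$, $1\le j\le N$. The points $\theta_j\in\Theta$ are arbitrary and may depend on $n$. If they are drawn from a prior, we condition on them. Let $y_{ji}$ be $Y_{ji}$ standardized by the mean and standard deviation $\sigma_j$ of $P_{\theta_j}$. Let $\chi_j$ be the $K$th cumulant of $y_{j1}$, and let $\rho=E\{z_1^Ke_K(X_1)\}>0$.

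**Assumption 2.** For some $\epsilon>0$, $N\le n^{K-\epsilon}$, and
$$\lambda_n=\frac{\rho^2}{K!\,n^k}\sum_{j=1}^N\chi_j^2\ \longrightarrow\ \lambda\in[0,\infty].$$

Put $w=\lambda/(1+\lambda)$, with $w=1$ if $\lambda=\infty$, and
$$B=(b_1,\ldots,b_k,w^{1/2}b_K),\qquad \mathcal J=BB^T=\mathcal I_k+w\,(\mathcal I_{k+1}-\mathcal I_k).$$

**Definition 1 (Kernel Summary).** Let $v_j=(m_1,\ldots,m_k,X^TY_j/n)$. A kernel summary is a sequence of statistics $S_n$ of fixed dimension $d$, each of whose coordinates $F$ satisfies $\|F\|=O(1)$ and has one of the following forms.

* **(K1)** $F=\sum_j\Phi_j(v_j)$, where the $\Phi_j$ are arbitrary polynomials of degree at most $R$. We denote this linear space by $\mathcal A_R$.
* **(K2)** $F=a_0+\sum_ja_j\exp(-\gamma|X-Y_j|^2)$, where the $a_j$ are arbitrary and $0<\gamma\le n^{-1/2-\epsilon}$.
* **(K3)** $F=\sum_j\Phi_j(v_j)$, where $|\Phi_j|\le n^{c_0}$ everywhere. Moreover, for every $r$, the derivatives of $\Phi_j$ of order $r$ are bounded by $C_rn^{c_0}$ on a ball of fixed radius about $Ev_j$.

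The constants $R,\epsilon,c_0,C_r$ do not depend on $n$ or $j$.

The condition $\|F\|=O(1)$ says that the summary has been centred and scaled at $\theta_0$. Form (K2) covers the algorithm of Zhong and Ghosh with their Gaussian kernel, without the optional coordinatewise rescaling. The usual median bandwidth has $\gamma\asymp1/n$, well inside the permitted range.

Form (K3) covers (1.1) with polynomially bounded coefficients whenever $\kappa(x,y)=\phi(|x-y|^2/n)$ and $\phi$ is the Laplace transform of a probability measure on $[0,\infty)$. Indeed $|\phi^{(r)}(u)|\le(r/u)^r$ and $E|X-Y_j|^2/n\ge\sigma^2$. This includes the Gaussian, Laplace and Matérn kernels with any bandwidth.

Appendix A constructs sets $\Omega_n$ of reference tables with $\mathrm{pr}(\Omega_n)\to1$. Theorems 1–3 hold along every sequence of tables from these sets. The sets do not depend on the summary. Its coefficients and bandwidth may therefore depend in any way on the table, on further simulations, and even on $\theta_0$.

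**Theorem 1.** *Under Assumptions 1 and 2 there is a kernel summary $S_n^*=(W_1,\ldots,W_k,T)$, with coordinates in $\mathcal A_K$, for which the following statements hold with $\Delta_n^*=BS_n^*$. (If $\lambda=0$, omit $T$ and the last column of $B$.)*

*(a) Under $P_{n,h}$, $S_n^*\to N(B^Th,\mathrm{Id})$ in distribution. In particular $\Delta_n^*\to N(\mathcal Jh,\mathcal J)$.*

*(b) Let $S_n$ be any kernel summary. Along any subsequence on which $(S_n,\Delta_n^*)\to(S,\Delta^*)$ in distribution under $P_{n,0}$,*
$$E_{n,h}\,\varphi(S_n,\Delta_n^*)\to E\big\{\varphi(S,\Delta^*)\exp(h^T\Delta^*-\tfrac12h^T\mathcal Jh)\big\}$$
*for every $h$ and every bounded continuous $\varphi$.*

*(c) If a kernel summary $S_n$ has identity covariance, its Godambe information $\mathrm{cov}(\Delta_n,S_n)\,\mathrm{cov}(S_n,\Delta_n)$ is at most $\mathcal J+o(1)$.*

*Proof.* See Appendix A. ∎

By (b), the limiting conditional law of $S$ given $\Delta^*$ does not depend on $h$. In the limit, every kernel summary is therefore a randomization of a Gaussian observation with information $\mathcal J$. By (a), that observation is itself available.

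**Remark 1.** The $\chi_j$ are bounded. So $N=o(n^k)$ gives $\mathcal J=\mathcal I_k$ for every design. If the $\theta_j$ are drawn from $\pi$ and $N\sim cn^k$, then $\lambda=c\rho^2\int\chi^2\,d\pi/K!$, where $\chi(\theta)$ is the standardized $K$th cumulant of $P_\theta$. Also, $\mathcal I-\mathcal I_k$ is the covariance of the residual of $\dot\ell$ after projection on polynomials of degree $k$. Unless the score is a polynomial, it is nonzero for every $k$, and no budget $N=n^{O(1)}$ yields an efficient kernel summary.

The next two models are Examples 2 and 3 of Zhong and Ghosh (2016). The calculations are in Appendix B.

**Example 1.** Take the gamma distribution with unknown shape and unit scale, at $\theta_0=1$. Then $\mathcal I_k=\sum_{r\le k}r^{-2}$ and $\mathcal I=\pi^2/6$. The efficiency $\mathcal J/\mathcal I$ is at most $0.76$ if $N=o(n^2)$, at most $0.83$ if $N=o(n^3)$, and below $0.95$ if $N=o(n^{11})$. For $k=2$ and $N\sim cn^2$ draws from $\pi$,
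$$\mathcal J=\frac54+\frac19\cdot\frac{\lambda}{1+\lambda},\qquad\lambda=24c\int\theta^{-1}\,d\pi(\theta).$$

**Example 2.** Take the Laplace location model with unit scale, where $\mathcal I=1$. Its third cumulant vanishes, so for $k=2$ we have $\lambda=0$ and $\mathcal J=1/2$. With as many as $n^{3-\epsilon}$ simulations, a kernel summary does no better than the sample mean. Taking $k=4$ shows that $n^{5-\epsilon}$ simulations give efficiency at most $7/12$.

We turn to the posterior. Let the prior have a bounded density that is continuous and positive at $\theta_0$.

**Definition 2 (Partial Posterior with Tolerance).** Let $\tilde S_n=S_n+\delta_nZ$, where $Z$ is an independent standard normal vector. We write $\Pi_n(\cdot\mid\tilde S_n)$ for the conditional law of $h=n^{1/2}(\theta-\theta_0)$ given $\tilde S_n$.

This is the target of noisy ABC with Gaussian acceptance weights (Fearnhead and Prangle, 2012). For $\delta_n=0$ it is the exact partial posterior. We consider three regimes.

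* **(T1)** $\delta_n=\delta>0$ is fixed, and may be arbitrarily small.
* **(T2)** $S_n$ is scalar with variance one, $P_\theta$ is log-concave for $\theta$ near $\theta_0$, and $n^{-c_1}\le\delta_n\le1$ for some constant $c_1$.
* **(T3)** $\delta_n=0$, and the law of $S_n$ converges in total variation under each $P_{n,h}$.

For a Borel set $\mathcal B$, let $\gamma_{\mathcal J}(\mathcal B)=\sup_uN(u,\mathcal J^{-1})(\mathcal B)$. If $\mathcal J$ is singular, put $\gamma_{\mathcal J}=0$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every kernel summary, under any of (T1)–(T3), and for every $M<\infty$,*
$$\sup_{\mathcal B\subset\{|h|\le M\}}\big\{\Pi_n(\mathcal B\mid\tilde S_n)-\gamma_{\mathcal J}(\mathcal B)\big\}\to0\quad\text{in probability under }\theta_0.$$

*(b) Suppose that $\mathcal I_k$ is nonsingular and that no other parameter has the same first $k$ moments as $\theta_0$. For $S_n=S_n^*$, under (T1),*
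$$\big\|\Pi_n(\cdot\mid\tilde S_n)-N\{\mathcal J^{-1}B\tilde S_n,\ (1+\delta^2)\mathcal J^{-1}\}\big\|_{TV}\to0\quad\text{in probability under }\theta_0.$$

*Proof.* See Appendix C. ∎

Part (a) requires no asymptotic normality of the summary. It implies that a credible set within $O(n^{-1/2})$ of $\theta_0$ has asymptotically at least the volume of the corresponding ellipsoid for $N(0,\mathcal J^{-1}/n)$. Letting $\delta\to0$ in (b) shows that this is sharp.

**Remark 2.** Zhong and Ghosh raised the case of several parameters. Since $\mathcal I_k$ has rank at most $k$, it is singular for $k=p-1$. So if $p\ge3$ and $N=o(n^{p-1})$, the posterior in (a) gives vanishing mass to every $O(n^{-1/2})$ neighbourhood of $\theta_0$. Here the rate is lost as well as the constant, however large the fixed dimension $d$ is.

## 3. Approximate Bayesian Computation via Optimal Kernel Summaries

The statistic $S_n^*$ is constructed from the true law. We now show that an equally informative summary can be learned.

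### 3.1. Algorithm: Least Squares on Fresh Simulations

The following is the semi-automatic scheme of Fearnhead and Prangle (2012) with kernel features. The regression uses different simulations from those that serve as kernel centres.

**Algorithm 1.**

1. Simulate $Y_1,\ldots,Y_N$ and form a feature space $\mathcal V$, for instance $\mathcal A_K$.
2. Given a pilot value $\theta_{\rm pil}$ and a positive definite $\Sigma$, draw $N'$ parameters from $N(\theta_{\rm pil},\Sigma/n)$ conditioned on $\Theta$. Simulate one data set for each.
3. Regress these parameters on $\mathcal V$ by least squares.
4. Use the fitted function $\hat\theta(\cdot)$ as the summary.

The space $\mathcal A_K$ does not depend on $\theta_0$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\theta_{\rm pil}=\theta_0+n^{-1/2}h_0$ for a fixed $h_0$, and $N'/N\to\infty$. Let $\mathcal V\subset\mathcal A_R$ be a linear space that contains the constants and whose distance from each coordinate of $\Delta_n^*$ tends to zero. Then, for a new data set $X\sim P_{n,h}$,*
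$$n^{1/2}\{\hat\theta(X)-\theta_0\}=(\mathcal J+\Sigma^{-1})^{-1}(\Delta_n^*+\Sigma^{-1}h_0)+o_P(1).$$

*Proof.* See Appendix D. ∎

The learned summary is asymptotically an invertible affine function of $\Delta_n^*$, so its limit law has information $\mathcal J$. The ratio $N'/N$ may diverge arbitrarily slowly.

### 3.2. Attainment without Sample Moments

Definition 1 supplies the first $k$ moments free of charge. Between the thresholds, polynomial kernels alone are enough under a condition on the cumulants $\kappa_r(\theta)$ of $P_\theta$.

**Theorem 4.** *Suppose Assumption 1 holds, every $P_\theta$ is nonatomic, the $\theta_j$ are i.i.d. from $\pi$, and $N/n^k\to\infty$. Suppose that $\kappa_K$ is not $\pi$-almost everywhere a linear combination of the products $\kappa_{r_1}\cdots\kappa_{r_l}$ with $l\ge2$ and $r_1+\cdots+r_l=K$. Then the distance from each of $W_1,\ldots,W_K$ to*
$$\mathcal V=\mathrm{span}\{(X^TY_j)^r:\ j\le N,\ 0\le r\le K\}$$
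*tends to zero in probability.*

*Proof.* See Appendix E. ∎

In Example 1 we have $\kappa_r=(r-1)!\,\theta$, so the condition holds for every $K$ and every prior with a density. In that model, for each noninteger $\alpha>2$, the best information available from polynomial kernels with $n^\alpha$ simulations is exactly $\mathcal I_{\lceil\alpha\rceil}$.

## 4. Discussion

For i.i.d. data and a polynomial budget, kernel dimension reduction on the raw sample is at best a method of moments. Formula (1.2) says how many moments the budget provides. The obstruction comes from viewing a sample as a point of Euclidean space. It does not apply to kernels on sorted data or on empirical distributions, nor to the pooling networks of Jiang, Wang and Yang (2026).

The results have four limitations.

* They do not cover dependent data. The autoregressive experiment of Zhong and Ghosh lies outside them. Its score is quadratic, the case in which our results would suggest success.
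* For vector summaries at vanishing tolerance, Theorem 2 needs (T3). We have not excluded information hidden in nearly exact nonlinear relations among the coordinates.
* Formula (1.2) is the optimum over the whole class in Definition 1. A particular kernel or training rule, including PSVM, may achieve less.
* At a threshold $N\sim cn^k$, the constant $c$ counts kernel centres only. Algorithm 1 uses further simulations to fit the coefficients.

## Appendix A. Proof of Theorem 1

We show that every kernel summary is close to a polynomial in $S_n^*$ whose coefficients are random but asymptotically independent of $(S_n^*,\Delta_n)$. Throughout, polynomials have degree bounded independently of $n$. Constants $C$ may depend on that bound and on the model, but not on $n$ or $j$. Error terms that are functions of $X$ are measured in $\|\cdot\|$.

### A.1. Polynomials in the data

Let $E_i$ integrate out $X_i$, and put $D_i=1-E_i$. A set used as a subscript denotes a product, as in $D_I=\prod_{i\in I}D_i$, $z_I$ and $y_{jI}$. For polynomials $F,G$ and fixed $q<\infty$,
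$$\sum_I\|D_IF\|^2\le C\|F\|^2,\qquad\|F\|_q\le C\|F\|,\qquad\|FG\|\le C\|F\|\,\|G\|.\tag{A.1}$$
The first bound follows from the Hoeffding decomposition. The second is hypercontractivity for orthonormal ensembles (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3), and it implies the third.

The second bound extends to vector-valued polynomials by Minkowski's inequality. It holds under every $P_\theta^n$ with one constant, because Assumption 1 and compactness bound the moments of the orthonormal polynomials of $P_\theta$ uniformly.

For centred $f\in L^2(P_{\theta_0})$ define
$$\mathsf a(f)F=n^{-1/2}\sum_iE_i\{f(X_i)F\},\qquad\mathsf a_r=\mathsf a(e_r).$$
Since $\|E_i\{f(X_i)F\}\|\le\|f\|\,\|D_iF\|$, we have $\|\mathsf a(f)F\|\le C\|f\|\,\|F\|$. With $e_r,e_s$ evaluated at $X_i$,
$$E_i(e_rW_sF)=(W_s-n^{-1/2}e_s)E_i(e_rF)+n^{-1/2}E_i(e_re_sF),$$
and $E_i(e_re_sF)=1_{r=s}F+O(\|D_iF\|)$. Summing over $i$ gives
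$$\mathsf a_r(W_sF)=W_s\,\mathsf a_rF+1_{r=s}F+O(n^{-1/2}\|F\|).\tag{A.2}$$

Let $\mathcal P_k$ be the polynomials in $X$ of total degree at most $k$, and let
$$\mathcal H=\{q\in\mathcal P_k:\ \mathsf a_1q=\cdots=\mathsf a_kq=0\}.$$
An element $q\in\mathcal H$ has degree at most $k$ in each variable, so $\mathsf a(f)q=0$ for every centred $f$.

**Lemma 1.** *(i) Every element of $\mathcal P_k$ equals $\sum_{|\beta|\le k}W^\beta q_\beta$ for some $q_\beta\in\mathcal H$.*

*(ii) If $F=\sum_{|\beta|\le L}W^\beta F_\beta$ with polynomials $F_\beta$, then for large $n$,*
$$\sum_\beta\|F_\beta\|\le C\|F\|+C\sum_\beta\sum_{r\le k}\|\mathsf a_rF_\beta\|.$$

*Proof.* (i) Let $\mathcal P_{k,l}$ be spanned by the products $\prod_{i\in I}e_{r_i}(X_i)$ with $|I|=l$, $r_i\ge1$ and $\sum r_i\le k$. Then $\mathcal P_k=\bigoplus_{l\le k}\mathcal P_{k,l}$, and $\mathcal P_{k,0}\subset\mathcal H$.

The map $\mathsf a_r:\mathcal P_{k,l}\to\mathcal P_{k-r,l-1}$ has adjoint $\mathsf a_r^*q=n^{-1/2}\sum_ie_r(X_i)E_iq$. So every element of $\mathcal P_{k,l}$ equals $q_0+\sum_r\mathsf a_r^*q_r$, with $q_0\in\mathcal H$ and $q_r\in\mathcal P_{k-r,l-1}$. Moreover,
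$$W_rq_r-\mathsf a_r^*q_r=n^{-1/2}\sum_ie_r(X_i)D_iq_r\in\bigoplus_{l'<l}\mathcal P_{k,l'}.$$
Induction on $l$ gives the representation with $|\beta|\le l$.

(ii) Put $\eta=\sum_{\beta,r}\|\mathsf a_rF_\beta\|+n^{-1/2}\sum_\beta\|F_\beta\|$. By (A.1) and (A.2), $\mathsf a_r$ acts on such sums as formal differentiation in $W_r$, with error $O(\eta)$. Applying $\mathsf a_1^{\beta_1}\cdots\mathsf a_k^{\beta_k}$ to $F$ therefore gives
$$\|F_\beta\|\le C\Big(\|F\|+\eta+\sum_{|\beta'|>|\beta|}\|F_{\beta'}\|\Big).$$
Use downward induction on $|\beta|$, and absorb the term $n^{-1/2}\sum_\beta\|F_\beta\|$. ∎

### A.2. The reference table

Write $E_Y$ for expectation over the table. For a family of vectors put $\|(F_j)\|_*=\sup_{|a|=1}\|\sum_ja_jF_j\|$. Call the family *negligible* if this tends to zero in probability. By the Cauchy–Schwarz inequality, $\sum_jE_Y\|F_j\|^2\to0$ is sufficient. By (A.1), a negligible family of polynomials in $X$ stays negligible when multiplied by a common polynomial of bounded norm.

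**Lemma 2.** *Let $F_j$ be a polynomial in $Y_j$ with values in a Euclidean space of dimension $n^{O(1)}$. Put*
$$s=\sup_{\|g\|=1}\sum_jE_Y\langle g,F_j\rangle^2,\qquad v=\max_jE_Y\|F_j\|^2.$$
*Then $E_Y\|(F_j)\|_*^2\le2s+n^{o(1)}v$.*

*Proof.* For independent positive semidefinite matrices $T_j$ of order $D$,
$$E\Big\|\sum_jT_j\Big\|\le2\Big\|\sum_jET_j\Big\|+C\log(2D)\,E\max_j\|T_j\|$$
(Rudelson, 1999; Tropp, 2016, Theorem 5.1). Take $T_j=F_jF_j^T$. Hypercontractivity gives $E_Y\max_j\|F_j\|^2\le C_qN^{1/q}v$ for every $q$. ∎

Define
$$M_{jm}=n^{-m/2}\sum_{|I|=m}z_I\,y_{jI}.$$
Both $(z_I)_I$ and $(y_{jI})_I$ are orthonormal systems. Hence
$$E_Y\|M_{jm}\|^2\le1,\qquad E_Y\langle g,M_{jm}\rangle^2\le n^{-m}\|g\|^2.\tag{A.3}$$

**Lemma 3.** *Fix $m\ge K$.*

*(i) The Gram matrix $\mathbf M=(\langle M_{jm},M_{lm}\rangle)_{j,l}$ satisfies $\|\mathbf M-\mathrm{Id}/m!\|_{op}\to0$ in probability.*

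*(ii) We have $\mathsf a(f)M_{jm}=\langle f,e_1\rangle\,\mathsf a_1M_{jm}$, and the family $(\mathsf a_1M_{jm})_j$ is negligible.*

*Proof.* (i) The diagonal entries $n^{-m}\sum_Iy_{jI}^2$ have mean $1/m!+O(1/n)$ and variance $O(1/n)$. They converge uniformly in $j$ by hypercontractivity and a union bound.

For the other entries we use decoupling, as in Vershynin (2012) and Mei, Misiakiewicz and Montanari (2022). The off-diagonal part of $\mathbf M$ is four times the average, over subsets $\mathcal T\subset\{1,\ldots,N\}$, of the blocks $\mathbf M_{\mathcal T,\mathcal T^c}$ padded with zeros. Given $(Y_j)_{j\in\mathcal T}$, the columns of a block are independent. By (A.3) they satisfy Lemma 2 with
$$s,v\le Nn^{-m}\|\mathbf M_{\mathcal T,\mathcal T}\|_{op}.$$
Lemma 2 and (A.3) also give $E_Y\|\mathbf M\|_{op}\le n^{o(1)}$. Thus $E_Y\|\mathbf M_{\mathcal T,\mathcal T^c}\|_{op}^2\le n^{o(1)-\epsilon}$, uniformly in $\mathcal T$.

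(ii) The identity holds because $M_{jm}$ is affine in each $z_i$. We have
$$\mathsf a_1M_{jm}=n^{-(m+1)/2}\sum_{|I|=m-1}z_Iy_{jI}\sum_{i\notin I}y_{ji},$$
so $v\le1/n$. Since $\mathsf a_1$ is bounded, (A.3) gives $s\le CNn^{-m}$. Apply Lemma 2. ∎

Put $U_j=n^{-1/2}\sum_iz_iy_{ji}$. Given the table, $(W,U_j)$ is an invertible affine function of $v_j$. So $\mathcal A_R$ is spanned by the monomials $W^\beta U_j^m$ with $|\beta|+m\le R$. The next lemma gives a better spanning set, and shows where the cumulant enters.

**Lemma 4.** *There are polynomials*
$$V_{jm}=U_j^m/m!+\sum_{l<m}p_{jml}(W)\,U_j^l$$
*of total degree $m$ in $(W,U_j)$ with the following properties.*

*(i) Their coefficients are bounded in terms of finitely many empirical moments of $Y_j$.*

*(ii) $V_{jm}\in\mathcal P_k$ for $m\le k$.*

*(iii) With $\nu_j=\rho\chi_j/(K!\,n^{k/2})$, the family $(V_{jK}-M_{jK}-\nu_jW_K)_j$ is negligible. So is $(V_{jm}-M_{jm})_j$ for each $m>K$.*

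*Proof.* Let $z,y$ be independent copies of $z_1,y_{j1}$. We construct a formal power series version of Sinkhorn's scaling,
$$e^{tzy}=\exp\Big[\sum_{r\ge1}t^r\{\alpha_r(z)+\alpha_r'(y)\}\Big]\Big\{1+\sum_{r\ge1}t^r\psi_r(z,y)\Big\}.\tag{A.4}$$
Given the terms of order below $r$, let $g_r$ be the coefficient of $t^r$ in $\exp\{tzy-\sum_{s<r}t^s(\alpha_s+\alpha_s')\}$. Set
$$\alpha_r=E_yg_r-E_zE_yg_r,\qquad\alpha_r'=E_zg_r,\qquad\psi_r=g_r-\alpha_r-\alpha_r'.$$
Then (A.4) holds, $\alpha_r$ is centred, and $\psi_r$ is centred in each variable separately. All three have degree at most $r$ in each variable, with coefficients bounded uniformly in $j$. Also $\alpha_1=\alpha_1'=0$ and $\psi_1=zy$.

Keep only those terms of (A.4) whose degrees in $z$ and $t$ are equal. This operation respects products and removes the $\alpha_r'$. Integration over $y$ then removes the $\psi_r$. What remains shows that the coefficient of $z^r$ in $\alpha_r$ is the $r$th cumulant of $y$ divided by $r!$. Writing $\alpha_r(z_i)=\sum_{s=1}^r\alpha_{rs}e_s(X_i)$, we obtain $\alpha_{KK}=\rho\chi_j/K!$.

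Replace $t$ by $n^{-1/2}t$ in (A.4) and multiply over $i$. This gives
$$e^{tU_j}=e^{\Lambda_j(t)+\Xi_j(t)}\sum_{m\ge0}t^mG_{jm},$$
where
$$\Lambda_j(t)=\sum_{r\ge2}t^r\Big\{n^{-r/2}\sum_i\alpha_r'(y_{ji})+n^{-(r-1)/2}\sum_{s\le\min(r,k)}\alpha_{rs}W_s\Big\},$$
$$\Xi_j(t)=\sum_{r\ge s\ge K}t^rn^{-(r-1)/2}\alpha_{rs}W_s,$$
$$G_{jm}=n^{-m/2}\sum_I\ \sum_{r_i\ge1,\ \sum_{i\in I}r_i=m}\ \prod_{i\in I}\psi_{r_i}(z_i,y_{ji}).$$

Define $V_{jm}$ as the coefficient of $t^m$ in $e^{tU_j-\Lambda_j(t)}$. It has the stated form and satisfies (i). For $m\le k$ it equals $G_{jm}$, which proves (ii).

The first term of $\Xi_j$ is $t^K\nu_jW_K$. All later coefficients of $\Xi_j$, and all coefficients of its higher powers, are $O(n^{-K/2})$.

The term of $G_{jm}$ indexed by $I$ is centred in each of its variables. Distinct terms are therefore orthogonal in $X$ and in $Y_j$, and the term indexed by $I$ pairs only with the Hoeffding component of $g$ on $I$. The terms with $|I|=m$ sum to $M_{jm}$. Hence
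$$E_Y\|G_{jm}\|^2\le C,\qquad E_Y\|G_{jm}-M_{jm}\|^2\le C/n,\qquad E_Y\langle g,G_{jm}\rangle^2\le Cn^{-m}\|g\|^2.$$
For $m\ge K$ it follows that
$$V_{jm}=G_{jm}+\nu_jW_KG_{j,m-K}+R_{jm},\qquad\sum_jE_Y\|R_{jm}\|^2\le CNn^{-K}\to0.$$
By Lemma 2, $(G_{jm}-M_{jm})_j$ is negligible. If $m>K$, so is $(\nu_jG_{j,m-K})_j$, for which $s\le CNn^{-k-1}$ and $v\le Cn^{-k}$. Since $G_{j0}=1$, this proves (iii). ∎

Note that $K!\,|\nu|^2=\lambda_n$. When $\lambda>0$, put $u=\nu/|\nu|$, so that $\max_ju_j^2=O(n^{-k})$, and define
$$\xi=\sqrt{K!}\sum_ju_jM_{jK},\qquad T=\Big(\frac{K!}{1+\lambda_n}\Big)^{1/2}\sum_ju_jV_{jK}.$$
This is the statistic $T$ of Theorem 1. By Lemma 4,
$$T=(1+\lambda_n)^{-1/2}(\xi+\lambda_n^{1/2}W_K)+o_P(1).\tag{A.5}$$
So $T$ is the $K$th moment observed with noise $\xi$. We must show that no other summary helps to remove this noise.

Write $\xi=\sum_{|I|=K}A_Iz_I$, and define
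$$\mathsf b_iF=E_i(z_iF),\qquad\partial=\sum_{|I|=K}A_I\mathsf b_I,\qquad\Gamma(F,G)=\sum_iE_i(D_iF\,D_iG).$$
For $1\le s<K$, let $\mathbf A_s$ be the matrix with rows $|J|=s$, columns $|J'|=K-s$, and entries $A_{J\cup J'}$. The entry is zero if $J$ and $J'$ intersect. Put $\omega=\max_s\|\mathbf A_s\|_{op}$.

**Lemma 5.** *Suppose $\lambda>0$.*

*(i) $\max_i\|D_i\xi\|\le\omega$, and $\omega\to0$ in probability.*

*(ii) $\|\Gamma(\xi,F)-K\partial F\|\le C\omega\|F\|$ for every polynomial $F$.*

*(iii) For each $m>K$, the family $(\partial M_{jm})_j$ is negligible.*

*Proof.* (i) The norm $\|D_i\xi\|$ is the length of a row of $\mathbf A_1$. Now expand $E_Y\mathrm{tr}(\mathbf A_s\mathbf A_s^T)^2$ using $A_I=\sqrt{K!}\,n^{-K/2}\sum_ju_jy_{jI}$. There are at most $n^{2K}$ terms. Each is a fourth cumulant, of size $O(n^{-2K}\sum_ju_j^4)$, plus three products of covariances, of size $O(n^{-2K})$.

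These products vanish unless the four index sets coincide in pairs. In that case at most $2K-1$ distinct indices occur. So $E_Y\omega^4\le C(\max_ju_j^2+1/n)$.

(ii) Multiplication by $z_i$ equals $\mathsf b_i^*+\mathsf c_i+\mathsf b_i$, where $\mathsf b_i^*=z_iE_i$ and $\mathsf c_i=D_iz_iD_i$. Operators with different indices commute. Therefore
$$\Gamma(\xi,F)=\sum_IA_I\sum_{i\in I}z_{I\setminus i}\,\mathsf b_iF=\sum_{I_1,I_2,I_3}|I_3|\,A_{I_1\cup I_2\cup I_3}\,\mathsf b^*_{I_1}\mathsf c_{I_2}\mathsf b_{I_3}F,$$
where the three sets are disjoint and have total size $K$. The terms with $|I_3|=K$ sum to $K\partial F$.

Fix any other triple of sizes with $|I_3|\ge1$. The corresponding sum is a polynomial, so it suffices to pair it with a polynomial $H$. We have
$$\langle H,\mathsf b^*_{I_1}\mathsf c_{I_2}\mathsf b_{I_3}F\rangle=\langle D_{I_2}\mathsf b_{I_1}H,\ \mathsf c_{I_2}\mathsf b_{I_3}F\rangle.$$
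For fixed $I_2$, the coefficients indexed by $(I_1,I_3)$ form a submatrix of $\mathbf A_{K-|I_3|}$. The pairing is thus bounded by
$$C\omega\sum_{I_2}\Big(\sum_{I_1}\|D_{I_1\cup I_2}H\|^2\Big)^{1/2}\Big(\sum_{I_3}\|D_{I_2\cup I_3}F\|^2\Big)^{1/2}\le C\omega\|H\|\,\|F\|,$$
where the last step uses (A.1).

(iii) Direct calculation gives
$$\partial M_{jm}=\sqrt{K!}\,n^{-(m-K)/2}\sum_{|J|=m-K}z_Jy_{jJ}\,c_{jJ},\qquad c_{jJ}=n^{-K}\sum_lu_l\sum_{|I|=K,\ I\cap J=\emptyset}y_{lI}y_{jI}.$$
The variable $c_{jJ}$ is independent of $y_{jJ}$. Separating the term $l=j$ gives $E_Y(c_{jJ}-u_j/K!)^2\le C(n^{-K}+u_j^2/n)$. Hence
$$\sum_jE_Y\big\|\partial M_{jm}-u_jM_{j,m-K}/\sqrt{K!}\big\|^2\le C(Nn^{-K}+1/n).$$
Finally, $(u_jM_{j,m-K})_j$ is negligible by Lemma 2, with $s\le1/n$ and $v\le\max_ju_j^2$. ∎

Lemmas 3–5 give countably many functions of the table that tend to zero in probability. Add to them, for each $r$, the maximum over $j$ of the deviation of the $r$th empirical moment of $Y_j$ from its mean. This tends to zero by (A.1) and a union bound.

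A diagonal argument gives sets $\Omega_n$, with $\mathrm{pr}(\Omega_n)\to1$, on which each of these functions tends to zero uniformly. From now on we fix a sequence of tables from $\Omega_n$.

### A.3. The structure of a kernel summary

Call $\zeta$ a *noise term* if
$$\zeta=q+\sum_{m=K}^R\sum_ja_{jm}M_{jm},\qquad q\in\mathcal H,\qquad\|q\|+|a|=O(1),$$
and if also $\sum_ju_ja_{jK}=0$ when $\lambda>0$.

**Lemma 6.** *Let $F=\sum_{j,m,\beta}c_{jm\beta}W^\beta U_j^m$, where $|\beta|+m\le R$.*

*(i) For large $n$, $\sum_jc_{jK0}^2\le C\|F\|^2$.*

*(ii) If $\|F\|=O(1)$, then*
$$F=\sum_{|\beta|\le R+k}W^\beta(\zeta_\beta+t_\beta T)+o(1),\tag{A.6}$$
*where the $\zeta_\beta$ are noise terms and the $t_\beta$ are bounded constants. If $\lambda=0$, the terms $t_\beta T$ are absent.*

*Proof.* For each $j$, rewrite the monomials in terms of the $W^\beta V_{jm}$. Lemmas 4(ii) and 1(i) give
$$F=\sum_\beta W^\beta\Big(q_\beta+\sum_{m\ge K}\sum_ja_{jm\beta}V_{jm}\Big),\qquad q_\beta\in\mathcal H.$$
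By Lemma 4(iii), $F=\sum_\beta W^\beta F_\beta+o(|a|)$, where
$$F_\beta=q_\beta+g_\beta W_K+\sum_{m\ge K}\sum_ja_{jm\beta}M_{jm},\qquad g_\beta=\sum_j\nu_ja_{jK\beta}.$$
For $r\le k$ we have $\mathsf a_rq_\beta=\mathsf a_rW_K=0$. So $\mathsf a_rF_\beta=o(|a|)$ by Lemma 3(ii), and Lemma 1(ii) yields
$$\sum_\beta\|F_\beta\|\le C\|F\|+o(|a|).$$
The terms $q_\beta$, $g_\beta W_K$ and the sums for the different $m$ are mutually orthogonal. Lemma 3(i) now gives
$$|a|+\sum_\beta(\|q_\beta\|+|g_\beta|)\le C\|F\|.\tag{A.7}$$
By Lemma 4(i), $c_{jK0}$ is a linear combination of the $a_{jm0}$, $m\ge K$, with bounded coefficients. This proves (i).

If $\lambda=0$, then $|g_\beta|\le|\nu|\,|a|\to0$, and (ii) follows. Otherwise write $(a_{jK\beta})_j=s_\beta u+a_\beta'$ with $a_\beta'\perp u$. Then $g_\beta=s_\beta|\nu|$. By (A.5), the contribution of $s_\beta u$ to $F_\beta$ is
$$s_\beta\big(\xi/\sqrt{K!}+|\nu|W_K\big)=t_\beta\{T+o(1)\},\qquad t_\beta^2=s_\beta^2/K!+g_\beta^2.$$
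By (A.7), $t_\beta$ is bounded and the rest of $F_\beta$ is a noise term. ∎

**Lemma 7.** *Let $F$ be a coordinate of a kernel summary. For every $c>0$ there is an $R$ such that $F$ is within $O(n^{-c})$ of $\mathcal A_R$.*

*Proof.* In case (K3), expand $\Phi_j$ to order $R$ about $Ev_j$. The remainder is at most $Cn^{c_0}|v_j-Ev_j|^{R+1}$. Outside the ball this follows from the global bound on $\Phi_j$. All moments of $n^{1/2}(v_j-Ev_j)$ are bounded, so the total error is $O(Nn^{c_0-(R+1)/2})$.

In case (K2), put $\tau=\gamma n^{1/2}\le n^{-\epsilon}$ and
$$L_j=n^{-1/2}\big(|X-Y_j|^2-E|X-Y_j|^2\big).$$
This is a linear form in $(W_1,W_2,U_j)$ with bounded coefficients, and the coefficient of $U_j$ is $-2\sigma\sigma_j$. After rescaling the coefficients, $F=a_0+\sum_j\tilde a_je^{-\tau L_j}$.

A nonnegative variable $V$ satisfies $Ee^{-s(V-EV)}\le e^{s^2EV^2/2}$ for $s\ge0$. Applying this to each $(X_i-Y_{ji})^2$ gives $Ee^{-4\tau L_j}\le C$. Let $F_R$ be obtained by replacing each exponential with its Taylor polynomial of order $R\ge K$. Then
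$$\|F-F_R\|\le C\tau^{R+1}N^{1/2}|\tilde a|.$$
The coefficient of $U_j^K$ in $F_R$ is $\tilde a_j(2\sigma\sigma_j\tau)^K/K!$. Lemma 6(i) therefore gives $\tau^K|\tilde a|\le C\|F_R\|$, and so
$$\|F-F_R\|\le CN^{1/2}\tau^{R+1-K}\|F_R\|.$$
For large $R$ the factor multiplying $\|F_R\|$ is $O(n^{-c})$. Hence $\|F_R\|\le2\|F\|$ eventually, and the claim follows. ∎

In particular, (A.6) holds for every coordinate of every kernel summary.

### A.4. Independence

The next lemma is a Stein-type argument. Related ideas appear in the central limit theorem of de Jong (1990) and in the work of Nourdin, Nualart and Peccati (2016) on asymptotic independence.

**Lemma 8.** *Let $\eta$ and $\zeta$ be sequences of vectors of fixed length, each of whose coordinates $F$ satisfies $\|F\|+\sum_i\|D_iF\|_3^2=O(1)$. Suppose that $\eta_a$ has pure Hoeffding order $m_a\ge1$ and $\max_i\|D_i\eta_a\|_3\to0$. Suppose also that, in $L^1$,*
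$$\Gamma(\eta_a,\eta_b)\to m_a\Sigma_{ab},\qquad\Gamma(\eta_a,\zeta_c)\to0,$$
*for a constant matrix $\Sigma$. Then in every weak limit, $\eta$ is $N(0,\Sigma)$ and is independent of $\zeta$.*

*Proof.* Put $F=(\eta,\zeta)$ and $\varphi(F)=\exp\{\mathrm i(t^T\eta+s^T\zeta)\}$. Since $\sum_iD_i\eta_a=m_a\eta_a$, Taylor's formula gives
$$\begin{aligned}m_aE\{\eta_a\varphi(F)\}&=\sum_iE\big[D_i\eta_a\{\varphi(F)-\varphi(E_iF)\}\big]\\&=\sum_iE\big\{\nabla\varphi(E_iF)\cdot E_i(D_i\eta_a\,D_iF)\big\}+o(1)\\&=E\{\nabla\varphi(F)\cdot\Gamma(\eta_a,F)\}+o(1).\end{aligned}$$
Both errors are bounded by $C\sum_i\|D_i\eta_a\|_3\|D_iF\|_3^2$. Every limiting characteristic function $\Psi$ thus satisfies $\nabla_t\Psi=-\Sigma t\,\Psi$. Hence $\Psi(t,s)=e^{-t^T\Sigma t/2}\,\Psi(0,s)$. ∎

*Proof of Theorem 1.* Let $\zeta$ collect the noise terms in (A.6) for the coordinates of $S_n$. For a bounded centred $f:\mathbb R\to\mathbb R^p$, put $W(f)=n^{-1/2}\sum_if(X_i)$. We apply Lemma 8 to
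$$\eta=(W_1,\ldots,W_K,W(f),\xi),$$
omitting $\xi$ if $\lambda=0$. The moment conditions follow from (A.1) and Lemma 5(i).

For centred scalar $g$ we have $\Gamma(W(g),F)=\mathsf a(g)F$. Thus $\Gamma(W(g),W(g'))=\langle g,g'\rangle$. By Lemma 3(ii) and the definition of $\mathcal H$, both $\Gamma(W(g),\xi)$ and $\Gamma(W(g),\zeta)$ tend to zero.

The operator $\partial$ vanishes on $\mathcal P_k$, and $\partial M_{jK}=\langle\xi,M_{jK}\rangle$. By Lemma 3(i),
$$\partial\xi\to1,\qquad\partial\sum_ja_jM_{jK}=o(|a|)\quad\text{for }a\perp u.$$
Together with Lemma 5, this gives $\Gamma(\xi,\xi)\to K$ and $\Gamma(\xi,\zeta)\to0$. So Lemma 8 applies.

Since $\|\Delta_n-W(f)\|=\|\dot\ell-f\|$ can be made arbitrarily small, its conclusion also holds with $\Delta_n$ in place of $W(f)$. In every weak limit, then:

* $(W,W_K,\Delta,\xi)$ is centred Gaussian and independent of $\zeta$;
* $(W,W_K,\xi)$ is standard normal;
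* $\mathrm{cov}(\Delta,W_r)=b_r$ and $\mathrm{cov}(\Delta,\xi)=0$.

By (A.5), $T=(1-w)^{1/2}\xi+w^{1/2}W_K$ in the limit. So $S^*=(W,T)$ is standard normal, with $\mathrm{cov}(\Delta,S^*)=B$. Consequently $\Delta-\Delta^*$ is $N(0,\mathcal I-\mathcal J)$ and is independent of $(S^*,\zeta)$. Pass to a subsequence on which the $t_\beta$ converge. By (A.6), $\Delta-\Delta^*$ is then independent of $(S,\Delta^*)$.

Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6) give (a). They also give
$$E_{n,h}\,\varphi(S_n,\Delta_n^*)\to E\{\varphi(S,\Delta^*)\exp(h^T\Delta-\tfrac12h^T\mathcal Ih)\}.$$
Integrating out $\Delta-\Delta^*$ proves (b).

Finally, $S_n$ is bounded in $L^2$ and $|\Delta_n-\Delta_n^*|^2$ is uniformly integrable. So $\mathrm{cov}(\Delta_n-\Delta_n^*,S_n)\to0$. Since $\mathrm{var}\,\Delta_n^*\to\mathcal J$, Bessel's inequality proves (c). ∎

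## Appendix B. Derivation of Examples

Differentiability in quadratic mean and bounded second moments allow differentiation of expectations (Ibragimov and Has'minskii, 1981, Lemma I.7.2). Thus, for $r\ge1$,
$$E_\theta e_r=b_r^T(\theta-\theta_0)+o(|\theta-\theta_0|).\tag{B.1}$$

### B.1. Derivation of Example 1

At $\theta_0=1$ the $e_r$ are, up to sign, the Laguerre polynomials. Their generating function is $(1-t)^{-1}\exp\{-xt/(1-t)\}$. Its mean under shape $\theta$ is $(1-t)^{\theta-1}$, whose derivative at $\theta=1$ is $\log(1-t)$. Hence $b_r^2=r^{-2}$.

The Fisher information is the trigamma function at one, namely $\pi^2/6$, and $\mathcal I_{11}/\mathcal I=0.947\ldots$. The leading coefficient of $e_3$ is $1/6$, so $\rho=6$ when $K=3$. Since $\chi(\theta)=2\theta^{-1/2}$, we obtain $\lambda=24c\int\theta^{-1}d\pi$.

### B.2. Derivation of Example 2

Take $\theta_0=0$. The score is odd, so $b_2=b_4=0$. The second, fourth and sixth moments are $2$, $24$ and $720$. Hence $e_1=x/\sqrt2$ and $e_3=(x^3-12x)/\sqrt{432}$. By (B.1), $b_r=Ee_r'(X_1)$, so $b_1^2=1/2$ and $b_3^2=1/12$. The third and fifth cumulants vanish for every $\theta$, so $\lambda=0$ for $k=2$ and $k=4$.

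## Appendix C. Proof of Theorem 2

*Proof.* (a) It suffices to work along a subsequence on which $(S_n,\Delta_n^*)$ converges in distribution and $\delta_n\to\delta\ge0$. By Theorem 1(b), the law $Q_{n,h}$ of $\tilde S_n$ under $P_{n,h}$ converges weakly to a law $Q_h$ with
$$\frac{dQ_h}{dQ_0}(s)=L(h,s)=E\{\exp(h^T\Delta^*-\tfrac12h^T\mathcal Jh)\mid S+\delta Z=s\}.$$

We first show that this convergence holds in total variation. Under (T1) it follows from Scheffé's lemma, and under (T3) it is assumed.

Under (T2), Lemma 7 gives a polynomial $F_n$ with $\|S_n-F_n\|=o(\delta_n)$. By contiguity, replacing $S_n$ with $F_n$ changes $Q_{n,h}$ by $o(1)$ in total variation. By (A.1), the null limit of $F_n$ has variance one. Its limit under $P_{n,h}$ is equivalent to the null limit, so the variance of $F_n$ under $P_{n,h}$ stays bounded away from zero.

Kosov (2018) proved the following. If $F$ is a polynomial of degree $D$ with standard deviation $\sigma_F>0$ under a log-concave measure, then the laws of $F$ and $F+t$ are within $C_D|t/\sigma_F|^{1/D}$ in total variation, in every dimension. It follows that convolution with $N(0,\eta^2)$ moves $Q_{n,h}$ by at most $C\eta^{1/D}+o(1)$. By lower semicontinuity it moves $Q_h$ by at most $C\eta^{1/D}$. For fixed $\eta$ the convolved laws converge in total variation. Letting $\eta\to0$ proves the claim.

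Now restrict the prior to $|h|\le M'$, where $M'>M$. This can only increase the posterior mass of a set $\mathcal B\subset\{|h|\le M\}$. The restricted prior tends to the uniform law, so the joint law of $(h,\tilde S_n)$ converges in total variation. The restricted posterior therefore approaches, in total variation and in marginal probability, the law
$$\mathcal B\mapsto\int_{\mathcal B}L(h,s)\,dh\Big/\int_{|h|\le M'}L(h,s)\,dh.\tag{C.1}$$
The same holds in $Q_{n,0}$-probability, because $Q_{n,0}\to Q_0$ in total variation and $Q_0$ is equivalent to the limiting marginal.

For $Q_0$-almost every $s$, the function $L(\cdot,s)$ is positive and locally integrable. If its total integral is infinite, (C.1) tends to zero as $M'\to\infty$, uniformly in $\mathcal B$. This always happens when $\mathcal J$ is singular, since $L$ is then constant along $\ker\mathcal J$.

Otherwise $L(\cdot,s)$ is proportional to a mixture of $N(u,\mathcal J^{-1})$ densities. In that case (C.1) converges, uniformly in $\mathcal B$, to a value at most $\gamma_{\mathcal J}(\mathcal B)$. Letting $M'\to\infty$ proves (a).

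(b) Let $q_{n,h}(s)$ be the density of $\tilde S_n$. By Theorem 1(a), for each $h$ it converges uniformly in $s$ to the density of $N\{B^Th,(1+\delta^2)\mathrm{Id}\}$.

By (B.1), the two hypotheses and compactness, $|E_{n,h}W|\ge c|h|$ on the whole local parameter set, for some $c>0$. The centred moments of $W$ are bounded uniformly in $n$ and $h$. Markov's inequality then gives
$$q_{n,h}(s)\le C(1+|h|)^{-p-1}$$
for $s$ in any bounded set. Dominated convergence in Bayes' formula proves the assertion uniformly over such $s$. Since $\tilde S_n$ is tight, (b) follows. ∎

## Appendix D. Proof of Theorem 3

*Proof.* Put $\hat h=n^{1/2}(\hat\theta-\theta_0)$. Choose $h_n^*\in\mathcal V^p$ within $o(1)$ of $(\mathcal J+\Sigma^{-1})^{-1}(\Delta_n^*+\Sigma^{-1}h_0)$. Let $(h,X)$ be a further pair drawn as in Step 2. In this proof $E$ averages over that pair and the training pairs.

By Theorem 1(a), in the limit $h\sim N(h_0,\Sigma)$ and $\Delta^*\mid h\sim N(\mathcal Jh,\mathcal J)$. So $h_n^*$ converges to $h^*=E(h\mid\Delta^*)$.

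By (B.1), $|E_\theta e_r|\le C|\theta-\theta_0|$ on $\Theta$. Expanding a polynomial $F$ of degree $D$ in products of the $e_r$, and applying the Cauchy–Schwarz inequality, gives
$$|E_{n,h}F|\le C\|F\|(1+|h|)^D.$$
Hence $h_n^*(X)$ has bounded fourth moments, and $E|h-h_n^*(X)|^2\to E|h-h^*|^2$.

We use the leave-one-out argument of Forster and Warmuth (2002). Let $\tilde h$ be the least squares fit to all $N'+1$ pairs, and let $H$ be the leverage of the last pair. Exchangeability gives
$$EH\le\frac{\dim\mathcal V}{N'+1}\to0,\qquad E|h-\tilde h(X)|^2\le E|h-h_n^*(X)|^2.$$
When $H<1$ we have $h-\hat h(X)=\{h-\tilde h(X)\}/(1-H)$. So $\hat h(X)$ is tight, and every joint weak limit satisfies
$$E|h-\hat h|^2\le E|h-h^*|^2.\tag{D.1}$$

By (A.1) and the Paley–Zygmund inequality, a polynomial $F$ satisfies $|F|\ge\|F\|/2$ with $P_{n,0}$-probability bounded below. By contiguity the same holds under the marginal law of $X$. Tightness of $\hat h(X)$ therefore implies $\|\hat h\|=O_P(1)$.

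Let $F_n\in\mathcal V^p$ be any sequence of bounded norm. By Theorem 1(b), in the limit it is conditionally independent of $h$ given $\Delta^*$. Hence, for bounded continuous $\varphi$,
$$E\big[\{h-h_n^*(X)\}\,\varphi(F_n(X),\Delta_n^*)\big]\to0.$$
Since the sequence is arbitrary, this is uniform over each ball of $\mathcal V^p$. Conditioning on the training pairs, we may take $F_n=\hat h$. So $E(h-h^*\mid\hat h,\Delta^*)=0$ in the limit, and
$$E|h-\hat h|^2=E|h-h^*|^2+E|\hat h-h^*|^2.$$
With (D.1), this gives $\hat h(X)-h_n^*(X)\to0$ in probability. Contiguity transfers the conclusion to each $P_{n,h}$. ∎

## Appendix E. Proof of Theorem 4

*Proof.* For $r\le k$, the powers $(x^Ty)^r$ with $y\in\mathbb R^n$ span the forms of degree $r$. This space has dimension at most $n^r$. The vectors $y$ whose power lies in a given proper subspace form a proper algebraic set, which is null under a product of nonatomic laws. Adding one $Y_j$ at a time, we find that $\mathcal P_k\subset\mathcal V$ almost surely once $N\ge n^k$. In particular $W_1,\ldots,W_k\in\mathcal V$.

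The moment–cumulant formula gives, for fixed $z\in\mathbb R^n$ and $Y\sim P_\theta^n$,
$$E_\theta(z^TY)^K=\sum_{\mathcal Q}\ \prod_{J\in\mathcal Q}\Big\{\kappa_{|J|}(\theta)\sum_iz_i^{|J|}\Big\},$$
where $\mathcal Q$ runs over the partitions of $\{1,\ldots,K\}$. By hypothesis there is a bounded function $g$ with $\int g\kappa_K\,d\pi=1$ that is orthogonal in $L^2(\pi)$ to all the other products of cumulants in this sum. Put
$$F=N^{-1}\sum_jg(\theta_j)(z^TY_j)^K.$$
Then $F\in\mathcal V$, and its mean over the pairs $(\theta_j,Y_j)$ is $\sum_iz_i^K$.

Given $\theta_j$, the products $z_iY_{ji}$ are independent and centred. So the moment of order $2K$ of $z^TY_j$ is $O(n^K)$. Averaging over the pairs,
$$E_Y\Big\|F-\sum_iz_i^K\Big\|^2\le Cn^K/N=o(n).$$
Since $\sum_iz_i^K-\rho\,n^{1/2}W_K\in\mathcal P_k$, the distance from $W_K$ to $\mathcal V$ tends to zero in probability. ∎
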